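# Exact Communication Requirements for Time-Invariant Multi-Area Feedback Optimization of Linearized Distribution Grids

Claude

*Autonomous unpublished manuscript*

**Abstract**—Top-down controllers for distributed energy resources (DERs) pass set-points from each control area to its children and send nothing back in real time. We determine what must cross an area boundary for a hierarchy to reach the centralized optimum. The setting is a lossless linearized multi-phase radial feeder with strongly convex costs and unknown constant loads. For continuous time-invariant controllers of any finite order with ultimately bounded states, one upward and two downward real signals per phase suffice whenever the dispatch problem is strictly feasible. Neither number can be reduced at an interface where the optimal costs of both sides are locally quadratic, provided that the tracking constraints are active and a downstream voltage limit is active on every phase. At such an interface no top-down controller of this class is optimal. For small load changes we compute its least possible worst-case loss, exactly when the other links are unrestricted. Time invariance is essential: if every non-root area can modulate its active power, a controller of period two reaches the optimum of every strictly feasible problem with no upward link, no sharing of costs or models, and no regularization.

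**Index Terms**—Feedback-based optimization, multi-area control, distribution networks, communication requirements, topological degree.

## I. Introduction

Transmission operators increasingly look to DERs for fast regulation services. These resources sit in large feeders managed by several stakeholders, who will not hand their models and costs to one coordinator. Feedback-based optimization can dispatch a feeder optimally without knowing its loads [2], but in its basic form it needs such a coordinator.

Farhat *et al.* [1] proposed a multi-area alternative. Each area has a local controller (LC), treats its children as virtual DERs, and sends them power set-points. The virtual costs are chosen to imitate a centralized dispatch. What is proved in [1], however, is stability of an equilibrium of a regularized game between the areas. It has remained open whether the gap to the centralized optimum is due to the algorithm or to the architecture.

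*Literature Review:* Ideally a multi-area design would (i) reach the centralized optimum, including its voltage limits, (ii) use only local models, costs and measurements, and (iii) communicate as little as possible.

The top-down schemes [1], [3], [4] address (ii) and (iii). Related decentralized controllers are known to settle at inefficient equilibria [5], [6], but these findings concern particular algorithms. The designs in [7]–[9] pursue (i) with messages in both directions, and [10] gives stable voltage controllers for an arbitrary communication graph. None of them shows that its messages are necessary. The closest negative result is that of Bolognani *et al.* [11], in which a class of purely local Volt/Var laws fails to find a feasible voltage profile. We are not aware of a lower bound for general nonlinear dynamic controllers, or of one that allows unlimited communication in one direction.

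Such a bound does not follow from a lack of information. A parent measures the power of its child, the child controls that power, and the parent can remember what it has seen. The grid is therefore itself an upward channel [12], [13].

Our argument draws on three earlier ideas. Mechanism design counts the dimension of message spaces under regularity assumptions on the equilibrium messages [14], [15]. Brockett's condition is a topological obstruction to stabilization [16]. The theory of nonlinear widths shows that continuous encoders cannot beat linear ones on ellipsoids [17]. It is also classical that periodic feedback can remove obstructions to time-invariant control [18], [19].

*Statement of Contributions:* Our main result, Theorem IV.2, concerns all continuous time-invariant LCs with ultimately bounded states on a lossless linearized feeder. At an interface whose two value functions are locally quadratic, optimality requires one upward signal for each phase with an active downstream voltage limit. If the tracking constraints are active, it also requires two downward signals per phase. Neither memory, nor knowledge of the model, nor traffic on other links can replace a missing signal. For small load changes, and with the other links unrestricted, we give the exact minimax loss caused by missing upward signals. A cut bound for general linear plants with quadratic costs follows by the same method.

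We then give two controllers that reach the optimum of any strictly feasible problem. The first adapts known price decompositions [7], [9] and shows that the counts above are exact. The second has period two and no upward link; it needs each non-root area to be able to modulate its active power.

*Paper Organization:* Section II describes the feeder and the admissible controllers. Section III presents the two algorithms. Section IV states the results, Section V works out two examples, and Section VI concludes. Proofs are in the Appendix.

## II. Overview of the Hierarchical Control Structure

### A. Feeder Architecture and Area Model

The feeder consists of $N\ge2$ areas forming a rooted tree of depth $D$, with area 1 at its head. We write $\mathsf P(i)$ for the parent of area $i$, $\mathsf C(i)$ for its children, and $\mathsf T(i)$ for the subtree rooted at $i$. Each interface has $m$ phases. Area $i$ exports the powers $s_i=(p_i,q_i)\in\mathbb R^{2m}$ through its interface, where the voltage magnitudes are $v_i\in\mathbb R^m$. The vector $v_1$ is fixed.

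The DER set-points $x_i$ of area $i$ lie in a nonempty compact convex set $\mathcal X_i$. Their cost $f_i$ is continuous and $\sigma$-strongly convex. We put $f=\sum_i f_i$ and $\mathcal X=\prod_i\mathcal X_i$.

We use the lossless linearized multi-phase model [7], [20], written area by area:

$$s_i=M_ix_i+\sum_{l\in\mathsf C(i)}s_l+k_i^{s},\tag{1a}$$

$$v_j=v_i+A_jx_i+\sum_{l\in\mathsf C(i)}B_{jl}s_l+k_j^{v},\qquad j\in\mathsf C(i),\tag{1b}$$

$$g_i=J_iv_i+K_ix_i+\sum_{l\in\mathsf C(i)}L_ls_l+k_i^{g}.\tag{1c}$$

The inequality $g_i\le0$ collects the $\ell_i$ operating limits of area $i$. A row of $J_i$ is plus or minus a coordinate vector if it describes a voltage limit on that phase, and is zero otherwise. The limits of area 1 include the tracking constraints $\pm(s_1-s^{\rm set})\le E\mathbf 1$, where $E>0$. We say that *tracking is active* if one constraint in each of these $2m$ pairs holds with equality.

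The offsets in (1) form the *loading* $k$, which is constant and unknown. Area $i$ measures $y_i=(s_i,v_i,g_i,(s_j,v_j)_{j\in\mathsf C(i)})$.

### B. Admissible Local Controllers

At each sample, area $j\ne1$ sends $n_j^\uparrow$ real numbers to its parent and receives $n_j^\downarrow$ from it. These integers are the *budget*. A controller is *top-down* if every $n_j^\uparrow$ is zero.

A controller is *stationary* if each LC has a state $z_i$, ranging over a Euclidean space, such that

1. the dispatch $x_i\in\mathcal X_i$ and the outgoing messages are continuous functions of $z_i$;
2. the next state is a continuous function of $z_i$, $y_i$ and the incoming messages.

It is *Lipschitz* if these functions are locally Lipschitz. The functions do not depend on time, but they may be designed with full knowledge of all matrices, costs and limits. The closed loop has the form

$$z^+=\Phi(z,k).\tag{2}$$

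The controller of [1] is stationary, Lipschitz and top-down when its virtual costs and limits are held fixed, as in the stability analysis there. So are its PID and low-pass variants.

A stationary controller is *ultimately bounded* on a set of loadings if there is one $R$ such that $\limsup_t\|z(t)\|<R$ for all these loadings and all initial states. On a compact set this holds whenever each loading gives a globally asymptotically stable equilibrium (Appendix A).

## III. Hierarchical Feedback-Based Optimization with Minimal Interfaces

### A. Centralized Problem and Interface Prices

Eliminating $s$ and $v$ from (1) gives $g=Gx+g^0(k)$. The benchmark is the solution $x^\star(k)$ of

$$\min_{x\in\mathcal X}\ f(x)\quad\text{subject to}\quad Gx+g^0(k)\le0.\tag{3}$$

A loading is *strictly feasible* if $g<0$ for some $x\in\mathcal X$. The *loss* of a dispatch $x$ is $f(x)-f(x^\star(k))$ if $g\le0$, and $+\infty$ otherwise.

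Given multipliers $d=(d_i)$ for (3), define voltage prices $\pi_i\in\mathbb R^m$, power prices $\lambda_i\in\mathbb R^{2m}$ and DER prices $c_i$ by $\lambda_1=0$ and

$$\pi_i=J_i^\top d_i+\sum_{j\in\mathsf C(i)}\pi_j,\tag{4a}$$

$$\lambda_l=\lambda_i+L_l^\top d_i+\sum_{j\in\mathsf C(i)}B_{jl}^\top\pi_j,\qquad l\in\mathsf C(i),\tag{4b}$$

$$c_i=M_i^\top\lambda_i+K_i^\top d_i+\sum_{j\in\mathsf C(i)}A_j^\top\pi_j.\tag{4c}$$

Then $c=G^\top d$ (Appendix E). This is the subtree decomposition of [7] in recursive form. Powers act upward and their prices travel downward; for voltages the directions are reversed.

### B. LC Control Algorithms

LC $i$ stores $d_i$, $\lambda_i$ and the prices $\pi_j$ of its children. From these it forms $c_i$ by (4c), and

$$\bar x_i=\arg\min_{x_i\in\mathcal X_i}\ f_i(x_i)+c_i^\top x_i.\tag{5}$$

Given a measured constraint vector $\hat g_i$, it updates

$$d_i^+=\mathcal P_{\ge0}\big(d_i+\operatorname{sat}_{\delta_i}(\alpha_i\hat g_i)\big),\qquad \frac1{\alpha_i^+}=\frac1{\alpha_i}+\beta_i\|d_i^+-d_i\|^2 .\tag{6}$$

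Here $\mathcal P_{\ge0}$ projects onto the nonnegative orthant, $\operatorname{sat}_\delta$ clips each entry to $[-\delta,\delta]$, and $\alpha_i,\delta_i>0$. Taking $\beta_i=0$ fixes the gain. Taking $\beta_i>0$ gives a local adaptation rule in the spirit of [21].

> **Algorithm 1: Two-way LC for area $i$.** At each sample:
>
> **[Step 1]** Dispatch $\bar x_i$.
>
> **[Step 2]** Send the right side of (4a) to the parent, and that of (4b) to each child $l$. The recipients store these values for the next sample.
>
> **[Step 3]** Apply (6) with $\hat g_i=g_i$.

The second algorithm removes the upward message. Let $M_i^p$ denote the active-power rows of $M_i$.

**Assumption III.1.** For each $i\ne1$ there are $x_i^\circ$, $h_i>0$ and a matrix $Y_i$ such that $M_i^pY_i=I$ and $x_i^\circ+Y_ir\in\mathcal X_i$ whenever $\|r\|_\infty\le h_i$.

This says that each such area can vary its active power on each phase. It reserves no headroom, so $x^\star$ may lie on the boundary of $\mathcal X$.

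Fix a common scale $\gamma>0$, and take $\delta_i\le h_i/(2\gamma\ell_i)$ for $i\neq1$. Samples are grouped into frames of two. Single and double primes mark the first and second sample of a frame. Each non-root LC also keeps a copy of its own price $\pi_i$.

> **Algorithm 2: Top-down LC of period two for area $i$.** In each frame:
>
> **[Step 1]** Compute $\bar x_i$ and, if $i\ne1$,
> $$\varepsilon_i=J_i^\top d_i+\sum_{j\in\mathsf C(i)}\pi_j-\pi_i,\qquad r_i=\operatorname{sat}_{h_i}(\gamma\varepsilon_i).$$
>
> **[Step 2]** The root dispatches $\bar x_1$ twice. Every other area dispatches
> $$x_i',\,x_i''=\bar x_i+\frac{\|r_i\|_\infty}{h_i}(x_i^\circ-\bar x_i)\pm Y_ir_i .$$
>
> **[Step 3]** Send each child $l$ the stored $\pi_l$ in the first sample. In the second, send the right side of (4b), which the child stores as $\lambda_l$ for the next frame.
>
> **[Step 4]** For $j\in\mathsf C(i)$, and for $j=i$ if $i\ne1$, set
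> $$\pi_j^+=\pi_j+\frac{p_j'-p_j''}{2\gamma}.$$
> For $j=i$, use the value of $\pi_i$ just received from the parent.
>
> **[Step 5]** Apply (6) with $\hat g_i=(g_i'+g_i'')/2$.

Three features of Algorithm 2 deserve comment.

(i) **Capacity Limits:** If $t=\|r_i\|_\infty/h_i>0$, the two dispatches equal $(1-t)\bar x_i+t(x_i^\circ\pm Y_ir_i/t)$. They therefore lie in $\mathcal X_i$.

(ii) **Summation by the Grid:** The ripples $r_l$ add along the feeder, and the errors $\varepsilon_l$ telescope over a subtree. One unsaturated frame therefore evaluates (4a) at all interfaces, whatever the depth.

(iii) **Locality:** Each link carries at most $2m$ numbers per sample, all downward. No area needs another's model, costs or capacities.

## IV. Analysis and Tuning

### A. Equilibrium Analysis

Fix an area $j\ne1$ and a feasible nominal loading $\bar k$. Let $\eta\in\mathbb R^{3m}$ be the deviation of $(s_j,v_j)$ from its value at $x^\star(\bar k)$.

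Let $V(\eta)$ be the least cost of the areas in $\mathsf T(j)$, subject to their equations and limits, when the interface is held at $\eta$. Define $W(\eta)$ in the same way for the remaining areas. Both functions are convex, with value $+\infty$ where the problem is infeasible, and $\eta=0$ minimizes $W+V$.

Interface $j$ is *regular* if $V$ and $W$ are finite and quadratic near $0$. We denote their Hessians by $H_V$ and $H_W$, and put $H=H_V+H_W$. For quadratic costs and polytopes $\mathcal X_i$, regularity holds if both subproblems have linearly independent active constraints and satisfy strict complementarity.

**Lemma IV.1 (Interface Ranks).** *Let interface $j$ be regular. Let $b_j$ be the number of phases on which some voltage limit in $\mathsf T(j)$ is active at $x^\star(\bar k)$. Then $H\succ0$ and $\operatorname{rank}H_V=2m+b_j$. If tracking is active at $x^\star(\bar k)$, then $\operatorname{rank}H_W=3m$.*

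We now perturb the loading of area $j$ alone. For $\theta=(\theta_s,\theta_v)\in\mathbb R^{3m}$, let $k(\theta)$ be the loading obtained by replacing $(s_j,v_j)$ with $(s_j-\theta_s,v_j-\theta_v)$ in the equations (1) of area $j$. Physically, $\theta_s$ is a change of injection just below the interface, and $\theta_v$ is a change of voltage drop there.

Problem (3) becomes the minimization of $W(\eta)+V(\eta-\theta)$. For small $\theta$ its solution is $\eta=\Gamma\theta$, where $\Gamma=H^{-1}H_V$.

Fix an invertible matrix $\Sigma$ and let $\Theta_\rho=\{\rho\Sigma\vartheta:\|\vartheta\|\le1\}$. Let $\mu_1\ge\dots\ge\mu_{3m}$ be the singular values of $H^{1/2}\Gamma\Sigma$, and write $\|\eta\|_H=\|H^{1/2}\eta\|$.

**Theorem IV.2 (Cost of a Narrow Interface).** *Let interface $j$ be regular, and suppose that*

$$\kappa:=2m+n_j^\uparrow<\operatorname{rank}H_V .$$

*Then $\mu_{\kappa+1}>0$. There is $\rho_0>0$, independent of the controller, such that the following hold for $0<\rho\le\rho_0$.*

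*(a) Every stationary controller that is ultimately bounded on $k(\Theta_\rho)$ has, for some $\theta\in\Theta_\rho$, an equilibrium with*

$$\|\eta-\Gamma\theta\|_H\ge\rho\mu_{\kappa+1}\qquad\text{and}\qquad\text{loss}\ \ge\ \tfrac12\rho^2\mu_{\kappa+1}^2 .$$

*(b) Suppose every other link carries at least $3m$ numbers each way, which is vacuous for $N=2$. Then the infimum over these controllers of the worst equilibrium loss on $\Theta_\rho$ is exactly $\frac12\rho^2\mu_{\kappa+1}^2$.*

*(c) For every Lipschitz stationary controller, ultimately bounded or not, the set of $\theta\in\Theta_\rho$ for which some locally exponentially stable equilibrium has optimal dispatch is Lebesgue null.*

*Parts (a) and (c) also hold in the downward direction. For this, perturb the equations of $\mathsf P(j)$ instead of those of $j$, replace $H_V$ by $H_W$ in $\Gamma$ and in the rank condition, and take $\kappa=m+n_j^\downarrow$.*

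The number $\kappa$ counts everything that the upstream side receives, whether measured or communicated. A parent can in principle read messages from its $2m$ power measurements. The theorem shows that in a stable stationary loop these measurements are fully occupied by the power itself.

Parts (a) and (c) complement each other. If the loop is globally asymptotically stable, as under the hypotheses of the stability theorem in [1], the equilibrium in (a) is where every trajectory ends. In general that equilibrium may be unstable. Part (c) then shows that a Lipschitz design still has no exponentially stable optimal equilibrium for almost any $\theta$.

If $b_j=0$ there is no upward obstruction. This is the regime in which a virtual DER described by power alone can be exact. A single active voltage limit ends it.

The method does not depend on the radial structure. In the next statement, agent $i$ sets an unconstrained input $x_i$ and measures $y_i$, and messages may follow any communication graph.

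**Proposition IV.3 (Cut Bound).** *Let $y=Kx+k$, with social cost $\frac12\sum_i(x_i^\top Q_ix_i+y_i^\top R_iy_i)$ and $Q_i,R_i\succ0$. Suppose a Lipschitz stationary controller has, for every $k$, a locally exponentially stable equilibrium at the social optimum. Then, for every partition of the agents into sets $\mathcal A$ and $\mathcal B$, at least $\operatorname{rank}K_{\mathcal{BA}}$ numbers per sample are sent from $\mathcal B$ to $\mathcal A$.*

In particular, if $x_j$ influences $y_i$, there must be a directed communication path from $i$ to $j$. To see this, let $\mathcal A$ consist of $j$ and all agents with a path to $j$.

### B. Closed-Loop Convergence Analysis

**Theorem IV.4 (Convergence to the Centralized Optimum).** *Consider Algorithm 1, or Algorithm 2 under Assumption III.1. There is $\bar\alpha>0$, independent of the loading, with the following properties. Let the loading be strictly feasible, and let each area have either $\beta_i>0$, or $\beta_i=0$ and $\alpha_i<\bar\alpha$.*

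*(a) The dispatch converges to $x^\star(k)$ from every initial state with positive gains. In Algorithm 2 the ripple tends to zero.*

*(b) If all gains are fixed, the costs are quadratic and the sets $\mathcal X_i$ are polytopes, the convergence is geometric.*

*(c) With fixed gains, Algorithm 1 is stationary and Lipschitz, and is ultimately bounded on every compact set of strictly feasible loadings.*

Call a budget *adequate at $\bar k$* if some stationary controller with that budget is ultimately bounded on a neighbourhood of $\bar k$, and drives the dispatch to $x^\star(k)$ from every initial state for every $k$ in that neighbourhood. An equilibrium with positive loss rules this out. Lemma IV.1 and Theorems IV.2(a) and IV.4 therefore give the following.

**Corollary IV.5 (Exact Budget).** *Let $\bar k$ be strictly feasible. Suppose that tracking is active and that every interface is regular with $b_j=m$. Then a budget is adequate at $\bar k$ if and only if*

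$$n_j^\uparrow\ge m\quad\text{and}\quad n_j^\downarrow\ge2m\qquad\text{for all }j\ne1 .$$

*Sufficiency needs only strict feasibility. A single regular interface with $b_j\ge1$ makes every top-down budget inadequate.*

On a single-phase feeder, the two set-points sent in [1] are thus the right downward budget, and that architecture is one upward number short. Algorithm 2 escapes the corollary because its clock makes it non-stationary.

### C. Practical Tuning Guidelines

*1) Gains:* The threshold $\bar\alpha$ depends on the whole feeder. An area that does not know it can choose any initial gain and any $\beta_i>0$. Adaptive gains only decrease, so they would need resetting under persistently changing loads.

*2) Ripple scale:* The areas must share $\gamma$ and the frame timing. A smaller $\gamma$ gives a smaller ripple but amplifies meter errors in Step 4. The limit on $\delta_i$ is otherwise local.

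## V. Case Studies

Both examples have $m=1$ and $N=2$, and are solved by hand. We write $\eta=(s,v)=(p,q,v)$.

### A. A Regular Congested Interface

Take a line with buses $0,1,2,3$, each with a DER of cost $\frac12\|x\|^2$ and ample capacity. The parent owns buses 0 and 1. In normalized units, the voltage rise on each line equals its active power flow toward the head. Choose the loading so that tracking and the upper voltage limit at bus 3 are active with positive multipliers.

For small $\eta$, the active set-points at the four buses move by $-v$, $v-p$, $v+2p$ and $-v-p$. Each area shares $q$ equally between its two DERs. Up to affine terms,

$$W=\tfrac12v^2+\tfrac12(v-p)^2+\tfrac14q^2,\qquad V=\tfrac12(v+2p)^2+\tfrac12(v+p)^2+\tfrac14q^2 .$$

Both Hessians have rank 3. For $\Sigma=H_V^{-1}H^{1/2}$, all singular values $\mu_i$ equal 1. The minimax top-down loss is then $\rho^2/2$. This is also the worst-case loss from freezing the interface at $\eta=0$, so on this set of loadings stationary top-down coordination gains nothing in the worst case.

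### B. An Unavoidable Voltage Violation

Quantities are now in p.u., and voltages are deviations from nominal. The parent has DERs $x_a,x_b\in[-1,1]^2$, with

$$s_1=x_a+x_b+s,\qquad s^{\rm set}=0,\qquad v=0.03\,\mathbf 1^\top(x_b+s).$$

The child has one DER $x_c\in[-0.1,0.1]^2$ and exports $s=x_c+\theta_s$. Its two monitored voltages are

$$v-\theta_v+0.02\,\mathbf 1^\top x_c\pm0.03,$$

and both must lie in $[-0.05,0.05]$.

Let $\Theta$ be the box $\|\theta_s\|_\infty\le0.2$, $|\theta_v|\le0.04$. Every $\theta\in\Theta$ is strictly feasible: take $x_c=0$, $x_a=-(\theta_v/0.06)\mathbf 1$ and $x_b=-x_a-\theta_s$.

Consider any stationary top-down controller that is ultimately bounded on these loadings. The parent receives only $s\in\mathbb R^2$. Lemmas A.1 and A.2 give $\theta\in\partial\Theta$ and an equilibrium with $\eta=-c\theta$ for some $c\ge0$. Then $x_c=-(1+c)\theta_s$, so $\|\theta_s\|_\infty\le0.1$, which forces $|\theta_v|=0.04$. Hence $|v-\theta_v|\ge0.04$, and one monitored voltage has magnitude at least $0.04-0.004+0.03=0.066$.

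Every such controller therefore has an equilibrium that violates a voltage limit by at least $0.016$ p.u. Algorithms 1 and 2 converge to a feasible dispatch for every $\theta\in\Theta$.

## VI. Conclusions

At a regular interface with an active downstream voltage limit, the gap between stationary top-down control and centralized dispatch belongs to the architecture. On the linearized feeder it is closed by one upward signal per phase, or by a two-step clock and a vanishing power ripple.

Several questions remain. Theorem IV.4 assumes exact local matrices, noise-free meters and DERs that settle within a sample, and it makes no claim about how speed scales with depth. The lemmas of Appendix A do not use linearity, so extending the lower bound to AC power flow reduces to questions of solvability and rank. Extending Algorithm 2 to lossy feeders and slow DERs is open.

## Appendix

### A. Three Topological Lemmas

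We use the Brouwer degree at $0$ and the following *mod $p$ theorem* [22]. Let $\Phi:\mathbb R^n\to\mathbb R^n$ be continuous, $\Omega$ bounded and open, and $p$ prime. Suppose $\Phi^p$ has no fixed point on $\partial\Omega$, and $\Phi$ maps the fixed points of $\Phi^p$ in $\Omega$ into $\Omega$. Then $\deg(I-\Phi^p,\Omega)\equiv\deg(I-\Phi,\Omega)\pmod p$.

The first lemma is a known consequence [22], included for completeness.

**Lemma A.1.** *Let $\Phi:\mathbb R^n\to\mathbb R^n$ be continuous and $\Omega$ an open ball. Then $\deg(I-\Phi,\Omega)=1$ if either (i) $\Phi^t(\bar\Omega)\subset\Omega$ for all large $t$, or (ii) every orbit eventually stays in $\Omega$.*

*Proof.* (i) For a large prime $p$, convexity gives $\deg(I-\Phi^p,\Omega)=1$. If $z=\Phi^p(z)\in\Omega$, then $\Phi(z)=\Phi^{p+1}(z)\in\Omega$. So $\deg(I-\Phi,\Omega)\equiv1$ modulo every large prime.

(ii) By continuity, for each compact set $Z$ there is $T(Z)$ such that every orbit from $Z$ visits $\Omega$ at some time in $[1,T(Z)]$. Orbits from $\bar\Omega$ therefore never leave the compact set $Z_0=\bigcup_{0\le t\le T(\bar\Omega)}\Phi^t(\bar\Omega)$. Hence any open ball containing $Z_0$ satisfies (i). All fixed points lie in $\Omega$, so excision gives the claim. □

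This justifies the last remark of Section II-B. A ball around a globally attracting equilibrium has degree 1, so it also contains the unique equilibrium for each nearby loading. Compactness then gives a uniform $R$.

For the next two lemmas, consider a system $z^+=\Phi(z,\theta)$ with state $z=(\xi,\zeta)$ and output $\eta$, of the form

$$\xi^+=F(\xi,w),\quad \eta=\Pi(\xi,w),\quad w=\omega(z,\theta)\in\mathbb R^\kappa,\quad \zeta^+=\tilde F(z,\theta).\tag{7}$$

All maps are continuous. The only restriction is that $\xi^+$ and $\eta$ depend on $(\zeta,\theta)$ through $\kappa$ numbers.

**Lemma A.2.** *Let $\theta,\eta\in\mathbb R^r$ with $r>\kappa$, and let $\Theta$ be a closed ball about $0$ in some norm. Let $\Omega$ be bounded and open, with no equilibrium on $\partial\Omega$ for any $\theta\in\Theta$, and with $\deg(I-\Phi(\cdot,0),\Omega)\ne0$. Then for some $\theta\in\partial\Theta$ there is an equilibrium in $\Omega$ with $\eta=-c\theta$ and $c\ge0$.*

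*Proof.* Suppose not. Then

$$\mathcal H_t(z,\theta)=\big(z-\Phi(z,\theta),\ (1-t)\theta+t\,\eta(z,\theta)\big),\qquad0\le t\le1,$$

has no zero on the boundary of $\Omega\times\operatorname{int}\Theta$. The homotopy $(z-\Phi(z,t\theta),\theta)$ and the product formula give $\deg\mathcal H_0=\deg(I-\Phi(\cdot,0),\Omega)$. Hence $\deg\mathcal H_1\ne0$, and every continuous map uniformly close to $\mathcal H_1$ on $\bar\Omega\times\Theta$ has a zero.

Among the components of $\mathcal H_1$ is $\Xi(\xi,\omega(z,\theta))$, where

$$\Xi(\xi,w)=\big(\xi-F(\xi,w),\ \Pi(\xi,w)\big).$$

The map $\Xi$ goes from dimension $\dim\xi+\kappa$ to the larger dimension $\dim\xi+r$. Approximate it by a polynomial map on the compact set of pairs $(\xi,w)$ arising from $\bar\Omega\times\Theta$. The image of that polynomial map is null, so after an arbitrarily small translation it misses $0$. Substituting it for $\Xi$ gives maps without zeros that are arbitrarily close to $\mathcal H_1$. This is a contradiction. □

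**Lemma A.3.** *Let the maps in (7) be locally Lipschitz, with $\theta$ and $\eta$ of any dimensions. Let $\eta^\star$ be differentiable on an open set $O$, with Jacobian of rank greater than $\kappa$ throughout. Then the set $\mathcal E$ of $\theta\in O$ that admit a locally exponentially stable equilibrium with $\eta=\eta^\star(\theta)$ is null.*

*Proof.* For $\theta\in\mathcal E$, choose such an equilibrium $z_\theta$. Choose $T$ so that $T$ steps at least halve the distance to $z_\theta$ from nearby points. If $\Lambda$ is a local Lipschitz constant, then near $z_\theta$,

$$\tfrac12\|z-z_\theta\|\le\|z-\Phi^T(z,\theta)\|\le\sum_{t<T}\Lambda^t\,\|z-\Phi(z,\theta)\|.$$

By Lemma A.1(i), there are therefore a rational $c>0$ and an open ball $\Omega\ni z_\theta$, with rational centre and radius, such that

$$\deg(I-\Phi(\cdot,\theta),\Omega)=1,\qquad\|z-\Phi(z,\theta)\|\ge c\|z-z_\theta\|\ \text{ on }\bar\Omega.\tag{8}$$

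Suppose $\mathcal E$ is not null. There are countably many pairs $(c,\Omega)$, so one pair serves a non-null subset $\mathcal E'$. This subset contains a Lebesgue density point $\theta_0$ of its closure. For every $\theta$ near $\theta_0$ we can thus choose $\theta'\in\mathcal E'$ with $\|\theta-\theta'\|=o(\|\theta-\theta_0\|)$.

Let $z\in\Omega$ be any equilibrium for $\theta$. By (8),

$$c\|z-z_{\theta'}\|\le\|\Phi(z,\theta)-\Phi(z,\theta')\|=O(\|\theta-\theta'\|).$$

Let $\mathcal J$ be the Jacobian of $\eta^\star$ at $\theta_0$. Uniformly over these equilibria,

$$\eta=\eta^\star(\theta')+O(\|\theta-\theta'\|)=\eta^\star(\theta_0)+\mathcal J(\theta-\theta_0)+o(\|\theta-\theta_0\|).$$

Choose matrices $S_1,S_2$ with $S_1\mathcal JS_2=I_{\kappa+1}$. Put $\theta=\theta_0+S_2\vartheta$ and take $S_1(\eta-\eta^\star(\theta_0))$ as the output. At every equilibrium in $\Omega$ this output is $\vartheta+o(\|\vartheta\|)$. By (8) at $\theta_0$, Lemma A.2 applies on every sufficiently small ball of parameters $\vartheta$. It produces an output that is a nonpositive multiple of $\vartheta\neq0$, a contradiction. □

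### B. Proof of Lemma IV.1

Let $x_V(\eta)$ and $x_W(\eta)$ be the minimizers defining $V$ and $W$. Work in a closed ball about $0$ on which both functions are quadratic. The midpoint of $x_V(\eta)$ and $x_V(\tilde\eta)$ is feasible for $(\eta+\tilde\eta)/2$, so strong convexity gives

$$\sigma\|x_V(\eta)-x_V(\tilde\eta)\|^2\le(\eta-\tilde\eta)^\top H_V(\eta-\tilde\eta).\tag{9}$$

The same inequality holds for $W$.

Let $u=(u_s,u_v)$ satisfy $H_Vu=0$. By (9), $x_V(tu)$ is constant for small $|t|$. Then (1a) fixes all flows in $\mathsf T(j)$, so $u_s=0$. Each $g_i$ in the subtree changes by $tJ_iu_v$. Feasibility for both signs of $t$ forces $u_v$ to vanish on the $b_j$ phases with an active limit.

Conversely, a vector $u$ with these properties changes only inactive limits. Hence $V(\pm tu)\le V(0)$ for small $t$, which gives $H_Vu=0$. The kernel of $H_V$ therefore has dimension $m-b_j$.

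If $H_Wu=0$, then $x_W(tu)$ is constant and $s_1$ changes by $tu_s$. Active tracking forces $u_s=0$. Since $v_j$ is determined by $x_W$ and $s_j$, also $u_v=0$.

Finally, if $Hu=0$, then both minimizers are constant along $tu$. Together they determine $\eta$, so $u=0$. □

### C. Proof of Theorem IV.2

The matrix $H^{1/2}\Gamma\Sigma$ has the rank of $H_V$, so $\mu_{\kappa+1}>0$. Choose $\rho_0$ so that $\eta$ and $\eta-\theta$ lie in the interior of the ball of Appendix B whenever $\theta\in\Theta_{\rho_0}$ and $\|\eta\|_H\le2\rho_0\mu_1$.

Let $\xi$ collect the states outside $\mathsf T(j)$, and $\zeta$ those inside. Let $w\in\mathbb R^\kappa$ consist of $s_j$ and the message from $j$ to its parent. The loading outside $\mathsf T(j)$ is fixed. By (1), all measurements there, and $v_j$ itself, are affine in $s_j$ and the dispatch outside $\mathsf T(j)$. The closed loop therefore has the form (7), with output $\eta$.

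*(a)* Let the columns of $U$ and $Z$ be the first $\kappa+1$ left and right singular vectors of $H^{1/2}\Gamma\Sigma$. Put $\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_{\kappa+1})$. Restrict to $\theta=\rho\Sigma Z\vartheta$ with $\|\vartheta\|\le1$, so that $H^{1/2}\Gamma\theta=\rho U\Lambda\vartheta$.

Let $\Omega$ be the open ball of radius $R$. It contains all equilibria, and its degree is 1 by Lemma A.1(ii). Apply Lemma A.2 with parameter $\vartheta$ and output $(\rho\Lambda)^{-1}U^\top H^{1/2}\eta$. We obtain a unit vector $\vartheta$ and an equilibrium with $U^\top H^{1/2}\eta=-c\rho\Lambda\vartheta$, where $c\ge0$. Hence

$$\|\eta-\Gamma\theta\|_H\ge\|U^\top H^{1/2}(\eta-\Gamma\theta)\|=(1+c)\rho\|\Lambda\vartheta\|\ge\rho\mu_{\kappa+1}.$$

The loss is at least $W(\eta)+V(\eta-\theta)$ minus its minimum over $\eta$. This convex function equals $\frac12\|\eta-\Gamma\theta\|_H^2$ on the $H$-ball of radius $\rho\mu_{\kappa+1}$ about $\Gamma\theta$. It is therefore at least $\frac12\rho^2\mu_{\kappa+1}^2$ on the boundary of that ball and outside it.

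*(b)* Let $\mathcal S\subset\mathbb R^{3m}$ be a $\kappa$-dimensional subspace whose elements are determined by $s$ and the first $n_j^\uparrow$ voltages. Let $P$ be the $H$-orthogonal projection onto $\mathcal S$. By (9), $x_V$ and $x_W$ are Lipschitz on the ball of Appendix B. Extend them to all arguments by projecting onto that ball.

Area $j$ recovers its offsets from $y_j$ and $x_j$ using (1). It computes the consistent $\theta$ of least $\|\Sigma^{-1}\theta\|$, which is an affine function of those offsets. We may take this to be the true $\theta$, because it lies in $\Theta_\rho$ and gives the same loading.

Area $j$ forms $\hat\eta=P\Gamma\theta$ and relays $\hat\eta-\theta$ through its subtree, which dispatches $x_V(\hat\eta-\theta)$. By (1a), the interface power then equals that of $\hat\eta$. Area $j$ also sends up the first $n_j^\uparrow$ voltages of $\hat\eta$. From these and the measured power, the parent reconstructs $\hat\eta$ and relays it to the other areas outside $\mathsf T(j)$. These areas and the parent dispatch $x_W(\hat\eta)$.

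This controller is stationary. From any initial state it reaches, in finitely many steps, an equilibrium that is bounded uniformly in $\theta$. The dispatch there is feasible, and its loss is

$$\tfrac12\|(I-P)\Gamma\theta\|_H^2\le\tfrac12\rho^2\|H^{1/2}(I-P)\Gamma\Sigma\|^2 .$$

The admissible subspaces $\mathcal S$ are dense among all $\kappa$-dimensional subspaces. Let $H^{1/2}\mathcal S$ tend to the span of the first $\kappa$ columns of $U$. The last norm then tends to $\mu_{\kappa+1}$.

*(c)* An optimal dispatch has $\eta=\Gamma\theta$, and $\operatorname{rank}\Gamma>\kappa$. Apply Lemma A.3 on the interior of $\Theta_\rho$.

For the downward direction, let $\xi$ collect the states in $\mathsf T(j)$. Let $w$ consist of $v_j$ and the message to $j$ from its parent. All measurements in $\mathsf T(j)$, including $s_j$, are affine in $v_j$ and the dispatch in $\mathsf T(j)$. So (7) holds again, and the proofs of (a) and (c) apply with $V$ and $W$ exchanged. □

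### D. Proof of Proposition IV.3

Take $\theta=(k_{\mathcal A},k_{\mathcal B})$ with $k_{\mathcal A}\in\operatorname{range}K_{\mathcal{AB}}$. Put $u=K_{\mathcal{AB}}x_{\mathcal B}+k_{\mathcal A}$, so that $y_{\mathcal A}=K_{\mathcal{AA}}x_{\mathcal A}+u$. If $n$ numbers are sent into $\mathcal A$, the loop has the form (7) with

$$\kappa=\operatorname{rank}K_{\mathcal{AB}}+n,\qquad\eta=(u,\,K_{\mathcal{BA}}x_{\mathcal A}).$$

Let $Q$ and $R$ be the block-diagonal weight matrices. The optimality condition is $Qx+K^\top Ry=0$. Prescribe any $u\in\operatorname{range}K_{\mathcal{AB}}$ and any $y_{\mathcal B}$. The $\mathcal A$-rows of the condition give

$$x_{\mathcal A}=-\tilde Q^{-1}\big(K_{\mathcal{AA}}^\top R_{\mathcal A}u+K_{\mathcal{BA}}^\top R_{\mathcal B}y_{\mathcal B}\big),\qquad \tilde Q=Q_{\mathcal A}+K_{\mathcal{AA}}^\top R_{\mathcal A}K_{\mathcal{AA}}.$$

The $\mathcal B$-rows give $x_{\mathcal B}$. Then $k=y-Kx$ is an admissible parameter for which these values are optimal.

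As $y_{\mathcal B}$ varies with $u$ fixed, $K_{\mathcal{BA}}x_{\mathcal A}$ covers the range of $K_{\mathcal{BA}}$, because $\tilde Q\succ0$. The linear map from $\theta$ to the optimal $\eta$ thus has rank $\operatorname{rank}K_{\mathcal{AB}}+\operatorname{rank}K_{\mathcal{BA}}$. By Lemma A.3 this rank is at most $\kappa$. □

### E. Proof of Theorem IV.4

The descent and error-bound steps follow the method of [23].

*Step 1: the price identity.* Let $\tilde x$ be a variation of $x$, inducing variations $\tilde s,\tilde v,\tilde g$ with $\tilde v_1=0$. By (4a),

$$\sum_id_i^\top J_i\tilde v_i=\sum_{j\ne1}\pi_j^\top(\tilde v_j-\tilde v_{\mathsf P(j)}).$$

Inserting (1b) and (1c), and using (4b) and (4c), gives

$$d^\top\tilde g=\sum_i(c_i-M_i^\top\lambda_i)^\top\tilde x_i+\sum_{l\ne1}(\lambda_l-\lambda_{\mathsf P(l)})^\top\tilde s_l .$$

By (1a) and $\lambda_1=0$, the last sum is $\sum_i\lambda_i^\top M_i\tilde x_i$. Hence $c=G^\top d$.

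*Step 2: the dispatch error.* Let $t$ count samples in Algorithm 1 and frames in Algorithm 2. Put $\Delta(t)=d(t+1)-d(t)$ and $\tau=2D$. For $t\ge1$ we have $d(t)\ge0$ and $\|\Delta_i(t)\|_\infty\le\delta_i$. Let $x(d)$ minimize $f(x)+d^\top Gx$ over $\mathcal X$.

We claim that, after finitely many iterations, every dispatch $x$ applied in iteration $t$ satisfies

$$\|x-x(d(t))\|\le\nu_0\sum_{a=1}^\tau\|\Delta(t-a)\|,\tag{10}$$

where $\nu_0$ is independent of the loading, the gains and the initial state.

In Algorithm 1 the price recursions are acyclic, and each has length at most $D$. Eventually, therefore, $c(t)=\sum_{a=0}^\tau G_a^\top d(t-a)$ for constant matrices $G_a$. By Step 1 these matrices sum to $G$. Since (5) is $1/\sigma$-Lipschitz in $c$, (10) follows.

In Algorithm 2 the two copies of each $\pi_j$ agree after one frame. By (1a), $p_j'-p_j''=2\sum_{l\in\mathsf T(j)}r_l$. Hence

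$$\pi_j^+=\pi_j+\frac1\gamma\sum_{l\in\mathsf T(j)}r_l,\qquad\varepsilon_i^+=\varepsilon_i-\operatorname{sat}_{h_i/\gamma}(\varepsilon_i)+J_i^\top\Delta_i .$$

We have $\|J_i^\top\Delta_i\|_\infty\le\ell_i\delta_i\le h_i/(2\gamma)$. So $\|\varepsilon_i\|_\infty$ falls by at least $h_i/(2\gamma)$ per frame while it exceeds $h_i/\gamma$, and afterwards stays at most $h_i/\gamma$. Once this has happened in every area, $r_i=\gamma\varepsilon_i$ and the sum telescopes:

$$\pi_j(t+1)=\sum_{l\in\mathsf T(j)}J_l^\top d_l(t),\qquad r_i(t+1)=\gamma J_i^\top\Delta_i(t).\tag{11}$$

Thus $c(t)$ has the same form as before, with delays at most $D+1\le\tau$. Both dispatches differ from $\bar x(t)$ by $O(\|\Delta(t-1)\|)$, because $\mathcal X$ is compact. This proves (10).

*Step 3: descent.* Define

$$\varphi(d)=-\min_{x\in\mathcal X}\big[f(x)+d^\top(Gx+g^0)\big].$$

This function is convex. Its gradient $-(Gx(d)+g^0)$ is Lipschitz with constant $\mathsf L=\|G\|^2/\sigma$. If some $x\in\mathcal X$ has $g\le-\epsilon\mathbf 1$, then

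$$\varphi(d)\ge\epsilon\|d\|_1-\max_{\mathcal X}f\qquad(d\ge0).\tag{12}$$

So $\varphi$ has bounded sublevel sets on the orthant and attains its minimum $\varphi^\star$ there. By strong duality, $x(d)=x^\star$ at every minimizer.

By (10), for large $t$,

$$\hat g(t)=-\nabla\varphi(d(t))+e(t),\qquad\|e(t)\|\le\nu\sum_{a=1}^\tau\|\Delta(t-a)\|,\qquad\nu=\|G\|\nu_0 .$$

Each nonzero entry of $\Delta_i$ has the sign of the corresponding entry of $\alpha_i\hat g_i$, and no larger magnitude. Hence $\hat g_i^\top\Delta_i\ge\|\Delta_i\|^2/\alpha_i$, and

$$\varphi(d^+)-\varphi(d)\le-\sum_i\frac{\|\Delta_i\|^2}{\alpha_i}+\|e\|\|\Delta\|+\frac{\mathsf L}2\|\Delta\|^2 .$$

Choose $C>\mathsf L/2+\nu\tau$, put $\bar\alpha=1/C$, and define

$$\Psi(t)=\varphi(d(t))-\varphi^\star+\frac\nu2\sum_{a=1}^\tau(\tau-a+1)\|\Delta(t-a)\|^2\ \ge0 .$$

Bounding each product $\|\Delta(t-a)\|\|\Delta(t)\|$ by the mean of the two squares gives

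$$\Psi(t+1)\le\Psi(t)-\sum_i\Big(\frac1{\alpha_i(t)}-C\Big)\|\Delta_i(t)\|^2 .\tag{13}$$

*Step 4: parts (a) and (c).* An area with fixed gain has a positive coefficient in (13). For an adaptive area, (6) shows that the sum of $\|\Delta_i(t)\|^2$ over the times $t\ge1$ with $1/\alpha_i(t)\le C$ is at most $C/\beta_i+\ell_i\delta_i^2$. The terms of (13) with negative coefficients are therefore summable. It follows that $\Psi$ is bounded and that the remaining terms are summable too.

If $\sum_t\|\Delta_i\|^2$ diverged for an adaptive area, its coefficient would tend to infinity, contradicting this summability. So $\sum_t\|\Delta\|^2<\infty$. Consequently the gains have positive limits, $e(t)\to0$, and $d(t)$ is bounded by (12).

Pass to the limit in (6) along any convergent subsequence. Its limit $\bar d$ satisfies $\nabla\varphi(\bar d)\ge0$ and $\bar d^\top\nabla\varphi(\bar d)=0$, so it minimizes $\varphi$ on the orthant. Hence $x(d(t))\to x^\star$, and (10) and (11) give (a).

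By (12) and $\varphi(\bar d)\le\varphi(0)$, every such limit satisfies $\|\bar d\|_1\le(\max_{\mathcal X}f-\min_{\mathcal X}f)/\epsilon$. On a compact set of strictly feasible loadings, $\epsilon>0$ can be chosen uniformly. The stored prices in Algorithm 1 are eventually fixed linear functions of recent multipliers, so the whole state is ultimately bounded. With fixed gains all maps in that algorithm are Lipschitz and independent of time. This proves (c).

*Step 5: part (b).* Let $\alpha$ be the diagonal matrix of gains. The map

$$\mathcal R(d)=d-\mathcal P_{\ge0}(d-\alpha\nabla\varphi(d))$$

is now piecewise affine, and its zeros are the minimizers of $\varphi$ on the orthant. Robinson's theorem [24] gives, for any piecewise affine map with a zero, a constant $C_1$ such that $\operatorname{dist}(d,\mathcal R^{-1}(0))\le C_1\|\mathcal R(d)\|$ whenever $\|\mathcal R(d)\|$ is sufficiently small.

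For large $t$ we have $\|\Delta_i\|_\infty<\delta_i$, so clipping has no effect and $d^+=\mathcal P_{\ge0}(d+\alpha\hat g)$. Thus $\|\mathcal R(d)\|\le\|\Delta\|+\|\alpha e\|$. The minimizer $\bar d$ nearest to $d$ therefore satisfies $\|d^+-\bar d\|=O(\|\Delta\|+\|e\|)$.

The projection gives $(\hat g-\alpha^{-1}\Delta)^\top(d^+-\bar d)\ge0$. Together with convexity, this yields

$$\varphi(d^+)-\varphi^\star\le\big(\nabla\varphi(d^+)-\nabla\varphi(d)+e-\alpha^{-1}\Delta\big)^\top(d^+-\bar d)=O\big((\|\Delta\|+\|e\|)^2\big).$$

Combining this with (13), we obtain constants $C_2,C_3$ such that

$$\Psi(t+1)\le C_2\sum_{a=0}^\tau\|\Delta(t-a)\|^2\le C_3\big(\Psi(t-\tau)-\Psi(t+1)\big).$$

So $\Psi$ decays geometrically, and by (13) so does $\Delta$. Hence $d(t)$ converges geometrically, and by (10) the dispatch does as well. □
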